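# Limits of model selection in Gaussian regression with a categorical covariable missing at random

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $Y$ follow a Gaussian linear regression on $(X,Z)$ with unknown variance. The vector $Z$ is bounded, continuous and always observed, while $X$ has $K$ levels, none of them rare, and is missing at random. Liang, Wang and Wei (2021) prove consistent model selection when the selection probability is a smooth function of $J$ working models. We determine the smallest effect of $X$ that any method can detect uniformly. Take $J\ge2$ one-variable logistic working models, one of them in $Y$. Suppose that the link and the density of the other $J-1$ variables have smoothness $s$. The minimax separation rate is then
$$\min\big\{n^{-1/(2m)},\ \max\big(n^{-1/2},\,n^{-2s/(2s+J-1)}\big)\big\},$$
where $m-1$ is the number of normal moments that the effect of $X$ can reproduce. With no smoothness bound the rate is $n^{-1/(2m)}$, even when 99% of the cases are complete. It is attained by a rule that never looks at $X$. If $X$ enters as a factor, then $m=2K$, and $n^{-1/(4K)}$ is also the exact rate for selecting the whole model with no smoothness bound.

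**Keywords** Model selection · Missing at random · Working models · Minimax lower bound · Gaussian quadrature

## 1 Introduction

Weighted information criteria are a standard way to choose a regression model when a covariable is missing at random (MAR). The criteria of Hens et al. (2006), Wei et al. (2021) and Chen and Shpitser (2026) all rely on the selection probability $\pi(y,z)$ or an estimate of it. Building on Wang et al. (2021), Liang et al. (2021) only require $\pi$ to be an unknown function, or link, of $J$ fitted working models. They prove consistency at each fixed distribution when the link has more than $J$ bounded derivatives. This leaves open how much smoothness is needed, and what can be achieved without any.

Related limits fall into three groups.

The first concerns rough nuisance functions. Robins and Ritov (1997) showed that a mean cannot be estimated uniformly when both the selection probability and the regression are unrestricted. Robins et al. (2008, 2009) obtained rates under Hölder conditions. Their exponents tend to zero with the smoothness.

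The second concerns other missingness mechanisms. Ma et al. (2024) obtain logarithmic rates for a Gaussian mean under nonignorable missingness. Choudhury et al. (2026) give bounds for logistic regression with covariates missing completely at random.

The third concerns mixtures in which no label is observed. For $K$ normal components, the minimax rate for the mixing distribution is $n^{-1/(4K-2)}$ when the variance is known (Heinrich and Kahn, 2018). It is $n^{-1/(4K)}$ when the variance is unknown (Wu and Yang, 2020). These lower bounds do not apply to data in which most labels are visible.

We show that the first and third phenomena together give the exact limit for a categorical covariable in a Gaussian regression. Under the conditions of Sect. 3, the findings are as follows.

1. Uniformly consistent selection at a polynomial rate needs no working model and no assumption on the missingness.
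2. Without a smoothness bound, the complete cases do not improve the rate for deciding on $X$. For binary $X$ it is $n^{-1/8}$.
3. The logistic working models of Sect. 2 improve this rate exactly when $s>(J-1)/(4m-2)$. They give the rate $n^{-1/2}$ exactly when $s\ge(J-1)/2$.
4. The exponent depends on how $X$ is coded. Scores $0,1,2$ give $n^{-1/12}$, while scores $0,1,3$ give $n^{-1/10}$.
5. Fully observed covariables suffer too. Without a smoothness bound, none can be selected at a rate faster than $n^{-1/(4K-2)}$.

The reason is that $\pi(y,z)$ and $P(X=x\mid Z=z)$ may oscillate together in $z$. This can imitate any small association between $X$ and $Y$ among the complete cases. It cannot imitate a departure of $Y$ from normality. Our lower bound joins the random signs of Robins et al. (2009) to the moment matching of Wu and Yang (2020).

Section 2 gives the model and the selection rules, Sect. 3 the theorems, and Sect. 4 examples. All proofs are in the Appendix.

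## 2 Methodology

We observe $n$ independent copies of $(Y,\delta X,Z,\delta)$, where $\delta$ indicates that $X$ is observed, and
$$Y=b_X+\gamma^\top Z+\sigma e,\qquad X\in\{1,\dots,K\},\quad Z\in[0,1]^d .$$
Here $K\ge2$, and $e\sim N(0,1)$ is independent of $(X,Z)$. The vector $b$ lies in a known space $\mathcal B$ of one of two kinds:

- a *factor*, $\mathcal B=\mathbb R^K$;
- known *scores* $a_1<\dots<a_K$, $\mathcal B=\{(\beta_0+\beta a_x)_{x\le K}:\beta_0,\beta\in\mathbb R\}$.

The effects of the covariables are $\Delta_X=\max_xb_x-\min_xb_x$ and $\Delta_{Z_j}=|\gamma_j|$. Every subset of $\{X,Z_1,\dots,Z_d\}$ is a candidate model. The optimal model $M_{\rm opt}$ consists of the covariables with nonzero effect.

Define the Hermite polynomials by $\exp(ty-vt^2/2)=\sum_jH_j(y;v)t^j/j!$, and put $H_j=H_j(\cdot\,;1)$. Write $\omega_b(y)=\prod_x(y-b_x)$.

**Definition.** The *quadrature order* $m$ is the smallest integer for which no $b\in\mathcal B$ and no strictly positive probability vector $q$ satisfy
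$$\sum_xq_xH_j(b_x)=0,\qquad j=1,\dots,m. \tag{1}$$

Equation (1) says that $b_X$ has the first $m$ moments of $N(0,1)$ when $X\sim q$. Proposition 1 below shows that $3\le m\le2K$.

Fix $2\le J\le d+1$, and put $D=J-1$ and $U=(Z_1,\dots,Z_D)$. The $J$ working models are the logistic regressions of $\delta$ on each of $Y,Z_1,\dots,Z_D$ separately. When their limiting slopes are nonzero, $\pi$ is a function of them exactly when $\pi(y,z)=p(y,u)$ for some $p$. For $s>0$ let
$$\bar r_n=\max\{n^{-1/2},n^{-2s/(2s+D)}\},\qquad r_n(s)=\min\{n^{-1/(2m)},\bar r_n\}.$$

We use three rules. Let $k_n\to\infty$ with $k_n\le\log n$. Let $\hat\mu(z)$ and $\hat v$ be the least squares fit of $Y$ on $(1,Z)$ and its residual variance, both computed from the first half of the sample.

**Rule A (for $X$).** Divide $[0,1]^d$ into cubes $I$ of side $\zeta$, a small constant fixed in the proof. Include $X$ if
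$$T_n=\max_{I}\max_{1\le j\le m}\Big|\frac1n\sum_{i=1}^nH_j\{Y_i-\hat\mu(Z_i);\hat v\}\,1\{Z_i\in I\}\Big|>k_nn^{-1/2}.$$

**Rule B (for $X$, using the working models).** Let $1/h=\lceil n^{2/(2s+D)}\rceil$. Let $\Pi_h(u,u')$ be the kernel of the orthogonal projection of $L^2[0,1]^D$ onto piecewise polynomials of degree less than $s$ on cubes of side $h$. Write $\varphi_v$ for the $N(0,v)$ density. On the second half of the sample, of size $N$, define
$$A_{li}=\frac{\delta_i\,1\{|Y_i|\le1\}\,Y_i^l}{\varphi_{\hat v}\{Y_i-\hat\mu(Z_i)\}},\qquad l=0,1,$$
$$S(\psi)=\frac1{N(N-1)}\sum_{i\ne j}\Pi_h(U_i,U_j)\,\psi(X_i,Z_i)\,(A_{1i}A_{0j}-A_{0i}A_{1j}).$$
Let $S_n$ be the largest $|S(\psi)|$ as $\psi$ ranges over the indicators of the $K$ levels and the $d$ coordinates of $Z$. Include $X$ if Rule A does, or if $S_n>k_n\bar r_n$.

Comparing pairs to remove selection goes back to Kalbfleisch (1978) and Liang and Qin (2000). The projection kernel follows Robins et al. (2008).

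**Rule C (for $Z_j$).** Obtain $F_{b',v'}$ from the polynomial $\omega_{b'}^2$ by replacing each power $y^j$ with $H_j(y;v')$. With $L$ as in (C.1) below, consider $(b',\gamma',v')\in[-L,L]^{K+d}\times[L^{-2},L^2]$ such that
$$\hat Q(b',\gamma',v')=\frac1n\sum_{i=1}^nF_{b',v'}(Y_i-\gamma'^\top Z_i)\le k_nn^{-1/2}.$$
Choose such a point $(\tilde b,\tilde\gamma,\tilde v)$ with the smallest $v'$, and set $\tilde\gamma=0$ if there is none. Include $Z_j$ if $|\tilde\gamma_j|>k_nn^{-1/(4K)}$. This adapts the variance estimator of Lindsay (1989).

Rules A and C use only $(Y,Z)$.

## 3 Theoretical properties

Let $\|\cdot\|_s$ be the Hölder norm on $[0,1]^D$. It is the largest of the sup norms of the derivatives of order less than $s$ and the $(s-\lceil s\rceil+1)$-Hölder seminorms of those of order $\lceil s\rceil-1$. Fix $L\ge2$, $\epsilon\in(0,1)$, and a constant $c_0>0$ that is sufficiently small in terms of $\mathcal B$ alone.

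- **(C.1)** $|b|_\infty\le L$, $|\gamma|_\infty\le L$ and $L^{-1}\le\sigma\le L$.
- **(C.2)** $Z$ has a density bounded by $L$, and $P(X=x\mid Z)\ge c_0$ for every $x$.
- **(C.3)** $P(\delta=1\mid Y,X,Z)=\pi(Y,Z)\ge\epsilon$.
- **(C.4)** $\pi(y,z)=p(y,u)$ with $\|p(y,\cdot)\|_s\le L(1+|y|)$, and the density $f$ of $U$ has $\|f\|_s\le L$.

Let $\mathcal P$ be the class of distributions satisfying (C.1)–(C.3). Let $\mathcal P_s$ be the subclass that also satisfies (C.4).

**Remark.** Condition (C.3) is MAR with positivity, and $\epsilon=0.99$ is allowed. Condition (C.4) is a quantitative version of the working-model and smoothness assumptions of Liang et al. (2021). As in that paper, $P(X=x\mid Z)$ is not modelled.

Fix a class of distributions, a separation $\rho$ and a rule $\hat M$. The *risk for a covariable* $V$ is
$$\sup_{\Delta_V=0}P(V\in\hat M)+\sup_{\Delta_V\ge\rho}P(V\notin\hat M).$$
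The *whole-model risk* is the supremum of $P(\hat M\ne M_{\rm opt})$ over distributions in which every effect is zero or at least $\rho$.

We call $r_n$ the *separation rate* if two things hold. When $\rho_n/r_n\to\infty$, some rule has risk tending to zero. When $\rho_n/r_n\to0$, every rule has risk at least $1/2-o(1)$.

**Theorem 1.** *The following risks tend to zero:*

1. *the risk of Rule A for $X$ over $\mathcal P$, if $\rho_n/(k_nn^{-1/(2m)})\to\infty$;*
2. *the risk of Rule B for $X$ over $\mathcal P_s$, if $\rho_n/\{k_nr_n(s)\}\to\infty$;*
3. *the whole-model risk of Rules A and C over $\mathcal P$, if $\rho_n/(k_nn^{-1/(4K)})\to\infty$.*

*Parts 1 and 3 remain true without (C.3), for any missingness mechanism.*

**Theorem 2.** *For every sequence of rules based on the observed data:*

*(a) if $\rho_n=o\{r_n(s)\}$, the risk for $X$ over $\mathcal P_s$ is at least $1-o(1)$;*

*(b) if $\rho_n=o(n^{-1/(4K-2)})$, the risk for any given $Z_j$ over $\mathcal P$ is at least $1-o(1)$.*

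*In each case the whole-model risk over the same class is at least $1/2-o(1)$. Part (a), and part (b) for $Z_1$, remain true if the class is restricted to distributions in which $\pi$ is an infinitely differentiable function of the limiting fitted working models.*

We have $\mathcal P_s\subset\mathcal P$, and $r_n(s)=n^{-1/(2m)}$ exactly when $s\le(J-1)/(4m-2)$. Since $k_n$ may diverge arbitrarily slowly, the two theorems match as follows.

**Corollary 1.** *The separation rate for $X$ is $n^{-1/(2m)}$ over $\mathcal P$ and $r_n(s)$ over $\mathcal P_s$. If $m=2K$, the whole-model separation rate is $n^{-1/(4K)}$ over $\mathcal P$, and also over $\mathcal P_s$ when $s\le(J-1)/(8K-2)$.*

These statements are uniform, so they do not contradict the pointwise theorem of Liang et al. (2021). They show that a smooth link with unrestricted derivative bounds gives no better uniform rate for $X$ than discarding $X$.

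One gap remains. Over $\mathcal P$, we only place the rate between $n^{-1/(4K-2)}$ and $n^{-1/(4K)}$ for a single $Z_j$, and likewise for the whole model when $m<2K$.

## 4 Examples

**Proposition 1.** *We always have $3\le m\le2K$. Moreover:*

1. *For a factor, $m=2K$.*
2. *For scores, $m=2K$ exactly when the scores are an affine image of the zeros of $H_K$.*
3. *For three unequally spaced scores, $m=5$.*
4. *For Lebesgue-almost every score vector, $m\le K+2$.*

| Coding of $X$ | $m$ | Rate for $X$ over $\mathcal P$ | Working models improve it when |
|---|---|---|---|
| Binary | 4 | $n^{-1/8}$ | $s>(J-1)/14$ |
| Scores $0,1,3$ | 5 | $n^{-1/10}$ | $s>(J-1)/18$ |
| Scores $0,1,2$ | 6 | $n^{-1/12}$ | $s>(J-1)/22$ |
| Factor with $K$ levels | $2K$ | $n^{-1/(4K)}$ | $s>(J-1)/(8K-2)$ |

For $K\ge4$ and almost all scores, $2m\le2K+4<4K-2$. By Theorem 2(b), deciding on a fully observed covariable is then polynomially harder over $\mathcal P$ than deciding on the missing one.

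## Appendix

Positive constants $c,C$ do not depend on $n$ or on the distribution, and all $O_p$ statements are uniform over the class considered. We write $\varphi=\varphi_1$. The generating function gives
$$E\,H_j(w+\sigma e;v')=H_j(w;v'-\sigma^2). \tag{2}$$
When $v'\le\sigma^2$, the right side equals $E(w+\sqrt{\sigma^2-v'}\,e)^j$.

### Proof of Theorem 1

By (C.2), for $w\neq0$ the density of $w^\top Z$ is at most $L/|w|_\infty$. Hence the eigenvalues of $\operatorname{Cov}(Z)$ are at least $c$.

Let $\mu(Z)$ and $\ell(Z)$ be the best affine predictors of $Y$ and of $b_X$. Put
$$\eta=b_X-\ell(Z),\qquad \nu^2=E\eta^2,\qquad v=\sigma^2+\nu^2,$$
so that $Y=\mu(Z)+\eta+\sigma e$. The slope of $\ell$ and all the values $|b_x-\ell(z)|$ are at most $C\Delta_X$. Both extreme levels have conditional probability at least $c_0$. Therefore
$$\operatorname{Var}(b_X\mid Z)\ge c_0\Delta_X^2/2,\qquad c\Delta_X\le\nu\le\Delta_X. \tag{3}$$
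Also $\varepsilon_n:=\|\hat\mu-\mu\|_\infty+|\hat v-v|=O_p(n^{-1/2})$.

**Part 1.** Put $\theta_{jI}=E[H_j\{Y-\mu(Z);v\}1\{Z\in I\}]$. Each average in $T_n$ is a polynomial in the coefficients of $\hat\mu$, in $\hat v$, and in finitely many sample moments with bounded variances. Hence
$$T_n=\max_{j,I}|\theta_{jI}|+O_p(n^{-1/2}).$$
By (2), $\theta_{jI}=0$ when $\Delta_X=0$. Otherwise
$$\theta_{jI}=\nu^jE[H_j(\eta/\nu)1\{Z\in I\}].$$

The set of $(b',q)$ with $b'\in\mathcal B$, $|b'|_\infty\le C$ and $\min_xq_x\ge c_0$ is compact, and (1) fails at each of its points. So $\max_{1\le j\le m}|\sum_xq_xH_j(b'_x)|\ge c_1>0$ on this set.

Take a cube $I$ with $P(Z\in I)\ge\zeta^d$ and centre $z_I$. Let $b'_x=\{b_x-\ell(z_I)\}/\nu$ and $q_x=P(X=x\mid Z\in I)$. This pair lies in the compact set, and $|\eta/\nu-b'_X|\le C\zeta$ when $Z\in I$. For a small enough constant $\zeta$,
$$\max_{1\le j\le m}|E\{H_j(\eta/\nu)\mid Z\in I\}|\ge c_1/2 .$$
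Since $\nu$ is bounded, $\max_{j,I}|\theta_{jI}|\ge c\Delta_X^m$. This proves Part 1.

**Part 2.** The kernel $\Pi_h$ vanishes unless its arguments lie in the same cube. It satisfies $|\Pi_h|\le Ch^{-D}$ and $\|\Pi_hg-g\|_\infty\le Ch^s\|g\|_s$.

Condition on the first half of the sample, on the event that $\varepsilon_n$ is below a small constant. The $A_{li}$ are then bounded. The summands of $S(\psi)$ have bounded conditional means given either observation, and second moments $O(h^{-D})$. Therefore, for bounded $\psi$,
$$\operatorname{Var}S(\psi)\le C(n^{-1}+n^{-2}h^{-D})\le C\bar r_n^2. \tag{4}$$

Let $P_l(u)=\int_{-1}^1y^lp(y,u)\,dy$ for $l=0,1,2$. By (C.4), $\|P_l\|_s\le C$. By (C.3),
$$G:=P_0P_2-P_1^2=\tfrac12\int_{-1}^1\!\int_{-1}^1(y-y')^2p(y,\cdot)p(y',\cdot)\,dy\,dy'\ge c .$$
Uniformly in $|y|\le1$,
$$\frac{\varphi_{\sigma^2}\{y-\mu(Z)-\eta\}}{\varphi_{\hat v}\{y-\hat\mu(Z)\}}=1+\frac{\eta\{y-\mu(Z)\}}v+O(\nu^2+\varepsilon_n).$$
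Consequently
$$E(A_l\mid X,Z)=P_l(U)+\frac\eta v\{P_{l+1}(U)-\mu(Z)P_l(U)\}+O(\nu^2+\varepsilon_n).$$

Insert this in $ES(\psi)$, and use $U,U'$ and $\eta,\eta'$ for two independent observations. The term of order zero is
$$E\big[\psi\,\{P_1\,\Pi_h(P_0f)-P_0\,\Pi_h(P_1f)\}(U)\big]=O(h^s).$$
In the terms of order one, replace $P_l(U')$ by $P_l(U)$ at a cost $O(\nu h^{s\wedge1})$. The terms containing $\mu$ then cancel, and
$$ES(\psi)=v^{-1}E\{\Pi_h(U,U')G(U)\psi(X,Z)(\eta-\eta')\}+O(h^s+\nu h^{s\wedge1}+\nu^2+\varepsilon_n). \tag{5}$$

If $\Delta_X=0$, then (4) and (5) give $S_n=O_p(\bar r_n)$. With Part 1, the probability of including $X$ tends to zero.

Part 1 also controls the probability of omitting $X$ when $n^{-1/(2m)}\le\bar r_n$, and when $\Delta_X\ge n^{-1/(4m)}$. It remains to treat $r_n(s)=\bar r_n$ and $\rho_n\le\Delta_X\le n^{-1/(4m)}$.

Take $\psi=\eta/\nu$. It is a linear combination, with bounded coefficients, of the functions that define $S_n$. Put $g(u)=G(u)^{1/2}E(\eta\mid U=u)f(u)$. Then
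$$E\{\Pi_h(U,U')G(U)\eta^2\}=\int G\,E(\eta^2\mid U=u)f^2\,du+O(\nu^2h^s),$$
$$E\{\Pi_h(U,U')G(U)\eta\eta'\}=\langle g,\Pi_hg\rangle+O(\nu^2h^{s\wedge1}).$$
Because $\Pi_h$ is an orthogonal projection, $\langle g,\Pi_hg\rangle\le\int g^2$. The difference of the two displays is therefore at least
$$\int G\operatorname{Var}(\eta\mid U=u)f^2\,du-o(\nu^2)\ge c\nu^2 .$$
Here we used (3), $\operatorname{Var}(\eta\mid U)\ge E\{\operatorname{Var}(b_X\mid Z)\mid U\}$ and $\int f^2\ge1$. Thus $S_n\ge c\nu-O_p(\bar r_n)$, which proves Part 2.

**Part 3.** Let $Q=E\hat Q$. The function $\hat Q$ is a linear combination, with bounded coefficients, of finitely many sample moments. So $\sup|\hat Q-Q|=O_p(n^{-1/2})$. For $v'\le\sigma^2$, (2) gives
$$Q(b',\gamma',v')=E\,\omega_{b'}^2(\Xi),\qquad \Xi=b_X+(\gamma-\gamma')^\top Z+\sqrt{\sigma^2-v'}\,e .$$
In particular $Q(b,\gamma,\sigma^2)=0$. With probability tending to one, the true parameter is therefore feasible, $\tilde v\le\sigma^2$, and $Q(\tilde b,\tilde\gamma,\tilde v)\le2k_nn^{-1/2}$.

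Let $w=|\gamma-\gamma'|_\infty>0$. Sum over the $K$ values of $X$ and use the density bound for linear forms in $Z$. This shows that $\Xi$ falls in any interval of length $2r$ with probability at most $2KLr/w$.

Taking $r=w/(4K^2L)$, we see that with probability at least $1/2$ the variable $\Xi$ is at distance at least $r$ from all $K$ zeros of $\omega_{b'}$. Hence $Q(b',\gamma',v')\ge cw^{2K}$. It follows that
$$|\tilde\gamma-\gamma|_\infty\le Ck_n^{1/(2K)}n^{-1/(4K)}=o(k_nn^{-1/(4K)})$$
with probability tending to one. So Rule C decides every $Z_j$ correctly. Rule A decides $X$ correctly because $m\le2K$.

Parts 1 and 3 did not use $\delta$. $\square$

### Proof of Theorem 2

By relabelling, it suffices to prove (b) for $Z_1$. Throughout, $Z$ is uniform on $[0,1]^d$. We fix small constants $\kappa_0$, $\kappa_1$ and $\kappa$, in that order. The parameter $\tau$ is proportional to $\rho_n$, and $n$ is large.

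**Step 1: two regressions.** For $i=0,1$ we specify a conditional density $g^i(y\mid x,z)$ and a probability vector $q^i(z)$ for $X$ given $Z=z$.

*Case (a).* Choose $b\in\mathcal B$ and a positive $q$ satisfying the first $m-1$ equations in (1). Set
$$q^0=q^1=q,\qquad g^0=N(0,1),\qquad g^1=N(\tau b_x,\,1-\tau^2).$$
Choose $\tau$ so that $\Delta_X=\rho_n$ under $g^1$.

*Case (b).* Choose $a\in\mathcal B$ with strictly increasing entries and $a_1\le0\le a_K$. Put $t=\kappa(1+z_1)$ and $\tau=\rho_n/\kappa$, and set
$$g^0=N(\tau a_x,1),\qquad g^1=N\{\tau(a_x+t),1\}.$$
The coefficient of $Z_1$ is $0$ under $g^0$ and $\rho_n$ under $g^1$. For small $\kappa$, both have $\Delta_X\ge\rho_n$.

Let $\Omega(y)=\omega_a(y)\omega_a(y-t)$. Its $2K$ zeros are simple. By the divided difference formula, the sum of $P(y)/\Omega'(y)$ over these zeros vanishes for every polynomial $P$ of degree at most $2K-2$. Moreover,
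$$\Omega'(a_x)=-t\,\omega_a'(a_x)^2\{1+O(\kappa)\},\qquad \Omega'(a_x+t)=t\,\omega_a'(a_x)^2\{1+O(\kappa)\}.$$
Define probability vectors by $q^0_x(z)\propto|\Omega'(a_x)|^{-1}$ and $q^1_x(z)\propto|\Omega'(a_x+t)|^{-1}$. Then $a_X$ under $q^0$ and $a_X+t$ under $q^1$ have the same first $2K-2$ moments. Both vectors equal $q_x\{1+O(\kappa)\}$, where now $q_x\propto\omega_a'(a_x)^{-2}$.

The requirement on $c_0$ is that $c_0\le\min_xq_x/2$ in both cases.

Let $g^i(y\mid z)=\sum_xq^i_x(z)g^i(y\mid x,z)$. Let $q^i_x(y,z)$ be the corresponding probability of $X=x$ given $(y,z)$. Write $\mathcal H^2$ for the squared $L^2$ distance between root densities. Put $m_*=m$ in case (a) and $m_*=2K-1$ in case (b). We claim that
$$\mathcal H^2\{g^0(\cdot\mid z),g^1(\cdot\mid z)\}\le C\tau^{2m_*}. \tag{6}$$

In case (a), Mehler's formula gives
$$g^1(y\mid x,z)/\varphi(y)=\sum_{j\ge0}\tau^jH_j(b_x)H_j(y)/j! .$$
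The left side of (6) is thus at most $\sum_{j\ge m}\tau^{2j}\{\sum_xq_xH_j(b_x)\}^2/j!$. This is $O(\tau^{2m})$, because the same formula shows that $\sum_j2^{-j}H_j(b_x)^2/j!<\infty$.

In case (b), the generating function gives $g^i(y\mid z)/\varphi(y)=\sum_j\tau^jM^i_jH_j(y)/j!$. The moments satisfy $|M_j^i|\le C^j$ and agree for $j\le2K-2$. Hence $\int(g^0-g^1)^2/\varphi\le C\tau^{4K-2}$. Since $a_1\le0\le a_K$, we also have $g^0(y\mid z)\ge c\varphi(y)$, and (6) follows.

**Step 2: priors on the nuisance functions.** Let $\varrho$ be smooth, odd and nondecreasing, and equal to $1$ on $[1,\infty)$. Put
$$\pi_0(y,u)=\frac{1+\epsilon}2+\kappa_0\Big\{\varrho(y)+\sum_{j\le D}(u_j-\tfrac12)\Big\}.$$
For small $\kappa_0$, its values lie in a compact subinterval of $(\epsilon,1)$, and $\|\pi_0(y,\cdot)\|_s\le1$.

Let $B$ be smooth and supported in $(-1,1)^D$, with $\sum_{k\in\mathbb Z^D}B^2(\cdot-k)=1$. For a scale $h\le1$ to be chosen, and independent uniform signs $\xi_{k,x}$, set
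$$W_x(u)=\sum_k\xi_{k,x}B(u/h-k),\qquad \bar W=K^{-1}\sum_xW_x .$$
Then $|W_x|\le2^D$ and $\|W_x\|_s\le Ch^{-s}$. At every $u$ we have $E_\xi W_x=0$ and $E_\xi W_xW_{x'}=1\{x=x'\}$.

Let $\chi$ be smooth with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$, and define
$$R_x(y,z)=1+\chi(\tau y/\kappa)\Big\{\frac{q_x^1(y,z)}{q^0_x(y,z)}-1\Big\},\qquad \bar R=\sum_xq_x^0(z)R_x .$$
Bayes' formula on $|\tau y|\le2\kappa$ gives $|R_x-1|\le C\kappa$, with $C$ independent of $\kappa$ and $\kappa_1$. In case (a), $R_x$ is free of $z$, $\bar R=1$, and $|R_x-1|\le C\tau(1+|y|)$.

Let $P^i_\xi$ have regression $g^i$ and covariable probabilities
$$f^i_x(z)=q^i_x(z)+\kappa_1\{W_x(u)-\bar W(u)\}.$$
Its selection probability is
$$\pi^1=\pi_0,\qquad \pi^0=\pi_0\Big\{\bar R+\kappa_1^{-1}\sum_xW_x\,q_x^0(z)\,(R_x-\bar R)\Big\}.$$

**Step 3: these distributions belong to the classes.** Choose $\kappa_1$, and then $\kappa$, so that $f^i_x\ge c_0$ and $\pi^0$ stays in a compact subinterval of $(\epsilon,1)$. Then (C.1)–(C.3) hold.

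In case (a), take $h=(C'\tau)^{1/s}$ with $C'$ large. Then
$$\|\pi^0(y,\cdot)\|_s\le1+C\tau(1+|y|)h^{-s}\le L(1+|y|),$$
so (C.4) holds. In case (b), take $h=n^{-3}$.

Suppose for a moment that $Y\sim N(0,1)$ were independent of $Z$ and the selection probability were $\pi_0$. Then $\delta$ would have positive covariance with each of $Y,Z_1,\dots,Z_D$. Under $P^i_\xi$ these covariances change by $O(\kappa/\kappa_1+\tau)$, so they remain positive when $\kappa$ is small enough.

A limiting logistic slope vanishes only if the corresponding covariance does. Hence the fitted working models determine $(y,u)$ smoothly. Each $\pi^i$ is infinitely differentiable in $(y,u)$, and is free of $y$ in each tail. This gives the last assertion of the theorem.

**Step 4: one observation.** Since $\sum_xq^0_x(z)(R_x-\bar R)=0$, the covariances of the $W_x$ give
$$E_\xi\{\pi^0f_x^0\}=\pi_0\,q^0_x(z)R_x. \tag{7}$$

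Average $P^i_\xi$ over $\xi$, conditionally on $Z=z$. The density of $Y$ is then $g^i(y\mid z)$. Under $i=1$, the probability of $\{\delta=1,X=x\}$ given $Y=y$ is $\pi_0q_x^1(y,z)$. Under $i=0$, by (7), it is $\pi_0R_xq^0_x(y,z)$.

These two expressions are equal whenever $|y|\le\kappa/\tau$. For such $y$, the observed pair $(\delta,\delta X)$ therefore has the same conditional distribution under both averages. The remaining values of $y$ have probability $O(\tau^{2m_*})$. By (6), the two averaged laws of one observation, given $z$, satisfy
$$\mathcal H^2\le C\tau^{2m_*}. \tag{8}$$

We also need a bound for fixed $\xi$. Let
$$\Lambda=\sup_{\xi,z}\mathcal H^2\{P^0_\xi(\cdot\mid z),P^1_\xi(\cdot\mid z)\}.$$
Always $\Lambda\le2$. In case (a) we have $f^0=f^1$, $\mathcal H^2\{g^0(\cdot\mid x,z),g^1(\cdot\mid x,z)\}\le C\tau^2$ and $|\pi^0-\pi^1|\le C\tau(1+|y|)$. As the selection probabilities are bounded away from $0$ and $1$, this gives $\Lambda\le C\tau^2$.

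**Step 5: the sample.** Condition on the $n$ values of $Z$, whose distribution is the same under both priors. Join two observations when their values of $U$ are within $2h$ in sup norm. Different connected components involve disjoint sets of signs. Both mixtures $E_\xi(P^i_\xi)^{\otimes n}$ therefore factor over the components.

The distance $\mathcal H^2$ is subadditive over products and jointly convex. An isolated observation contributes at most the bound (8). A component with $N'\ge2$ observations contributes at most $N'\Lambda$. The expected number of observations that are not isolated is at most $\min\{n,n^2(4h)^D\}$. Thus
$$\mathcal H^2\big\{E_\xi(P^0_\xi)^{\otimes n},E_\xi(P^1_\xi)^{\otimes n}\big\}\le Cn\tau^{2m_*}+C\Lambda\min(n,n^2h^D).$$

In case (a), the right side is at most
$$Cn\tau^{2m}+C\min(n\tau^2,\,n^2\tau^{2+D/s}),$$
which tends to zero because $\tau=o\{r_n(s)\}$. In case (b), it is at most $Cn\tau^{4K-2}+C/n$, which also tends to zero.

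The total variation distance between the mixtures therefore tends to zero. So the two error probabilities of any rule sum to at least $1-o(1)$. All nonzero effects in the construction are at least $\rho_n$, which gives the whole-model statement. $\square$

### Proof of Proposition 1

Standardizing any nonconstant $b_X$ matches two normal moments, so $m\ge3$. The polynomial $\omega_b^2$ has mean zero under $q$ and positive mean under $N(0,1)$, so $m\le2K$.

Gauss–Hermite quadrature has positive weights at the zeros of $H_K$ and is exact through degree $2K-1$ (Szegő, 1975). Conversely, if $2K-1$ moments match, then $\omega_b$ is orthogonal under $N(0,1)$ to all polynomials of degree less than $K$. Hence $\omega_b=H_K$. This proves Parts 1 and 2.

For Part 3, consider $H_3+cH_2=y^3+cy^2-3y-c$ with $c\in\mathbb R$. Its values at $-1$ and $1$ are $2$ and $-2$, so it has three simple real zeros. It is orthogonal to $1$ and $y$, so interpolatory quadrature at these zeros is exact through degree $4$. The weights are the normal means of the squared Lagrange polynomials, and are therefore positive.

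As $c\to\pm\infty$, one zero tends to $\mp\infty$ while the other two tend to $-1$ and $1$. The ratio of the two gaps thus takes every positive value. So $m\ge5$ for any three scores. By Part 2, $m=6$ only for equal spacing.

For Part 4, suppose $m\ge K+3$, which forces $K\ge3$. Then some $b\in\mathcal B$ matches $K+2$ moments, so $\omega_b$ is orthogonal to $1$, $y$ and $y^2$. Thus
$$\omega_b=H_K+\sum_{j=3}^{K-1}c_jH_j .$$
The scores are an affine image of $b$. The coefficient vector of $\omega_a$ therefore lies in a smooth image of a set of dimension $K-1$, which is a null subset of $\mathbb R^K$. The map from distinct zeros to coefficients is a local diffeomorphism, so these score vectors also form a null set. $\square$

## References

Chen, J. M., Shpitser, I. (2026). Score-based methods for selecting direct causes in reweighted distributions. arXiv:2610.09100.

Choudhury, J. R., Verchand, K. A., Samworth, R. J., Pananjady, A. (2026). Assumption-lean logistic regression with missing covariates. arXiv:2610.07292.

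Heinrich, P., Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *The Annals of Statistics*, 46, 2844–2870.

Hens, N., Aerts, M., Molenberghs, G. (2006). Model selection for incomplete and design-based samples. *Statistics in Medicine*, 25, 2502–2520.

Kalbfleisch, J. D. (1978). Likelihood methods and nonparametric tests. *Journal of the American Statistical Association*, 73, 167–170.

Liang, K.-Y., Qin, J. (2000). Regression analysis under non-standard situations: A pairwise pseudolikelihood approach. *Journal of the Royal Statistical Society: Series B*, 62, 773–786.

Liang, Z., Wang, Q., Wei, Y. (2021). Robust model selection with covariables missing at random. *Annals of the Institute of Statistical Mathematics*. doi:10.1007/s10463-021-00806-2.

Lindsay, B. G. (1989). Moment matrices: Applications in mixtures. *The Annals of Statistics*, 17, 722–740.

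Ma, T., Verchand, K. A., Berrett, T. B., Wang, T., Samworth, R. J. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.

Robins, J., Li, L., Tchetgen, E., van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 335–421.

Robins, J. M., Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16, 285–319.

Robins, J., Tchetgen Tchetgen, E., Li, L., van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3, 1305–1321.

Szegő, G. (1975). *Orthogonal polynomials* (4th ed.). American Mathematical Society.

Wang, Q., Su, M., Wang, R. (2021). A beyond multiple robust approach for missing response problem. *Computational Statistics & Data Analysis*, 155, 107111.

Wei, Y., Wang, Q., Duan, X., Qin, J. (2021). Bias-corrected Kullback–Leibler distance criterion based model selection with covariables missing at random. *Computational Statistics & Data Analysis*, 160.

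Wu, Y., Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *The Annals of Statistics*, 48, 1981–2007.
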